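# Interiority and Compactness Conditions for Convex Marginal Functions via Oriented Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Jourani computed the subdifferential of a convex marginal function under a normal qualification condition, assuming that one of the data is compactly epi-Lipschitzian (CEL). They asked whether, in Banach spaces, these hypotheses are weaker than the usual interiority condition. In fact they always imply it. We construct an infinite dimensional reflexive space on which the gap can be determined exactly. On this space the two hypotheses are equivalent for every proper lower semicontinuous convex objective, provided that the constraint graph is generalized polyhedral. Yet some convex data satisfy the interiority condition and have no partial normal compactness modulo any closed subspace of infinite codimension. Every closed convex subset that is not CEL carries one or two signs, and interiority adds exactly one case to those of An and Jourani: both data carry the same single sign. All this remains true in every infinite dimensional quotient of the space.

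**Key Words.** Parametric convex programming; marginal function; compactly epi-Lipschitzian set; regularity condition; hereditarily indecomposable space

**AMS Subject Classifications:** 49J53; 46B20; 90C25; 90C31.

## 1 Introduction

Exact formulas for subgradients of optimal values need regularity conditions, and in infinite dimensions these come in two main kinds. Let $X,Y$ be real Banach spaces, $f$ a proper lower semicontinuous convex function on $Z=X\times Y$, and $F:X\rightrightarrows Y$ a mapping with closed convex graph. Put
$$m(x)=\inf\{f(x,y):y\in F(x)\},$$
and let $z_0=(x_0,y_0)\in\operatorname{Gr}F$ satisfy $m(x_0)=f(z_0)<+\infty$. The formula in question is
$$\partial m(x_0)=\bigcup_{(x^*,y^*)\in\partial f(z_0)}\{x^*+D^*F(z_0)(y^*)\}.\tag{1}$$

*Interiority.* Continuing the work of An and Yen [3], An and Yao [2] proved (1) under the condition
$$0\in\operatorname{int}(\operatorname{dom}f-\operatorname{Gr}F).\tag{2}$$

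*Compactness.* An and Jourani [1, Corollary 4.1] used a metric intersection formula to obtain (1) from
$$N\big((z_0,f(z_0));\operatorname{epi}f\big)\cap\big[-N\big((z_0,f(z_0));\operatorname{Gr}F\times\mathbb R\big)\big]=\{0\},\tag{3}$$
together with one of the following assumptions:

(i) $\operatorname{epi}f$ is compactly epi-Lipschitzian (CEL) at $(z_0,f(z_0))$;

(ii) $\operatorname{Gr}F\times\mathbb R$ is CEL at $(z_0,f(z_0))$.

They asked in [1, Remark 5.1] whether these hypotheses are weaker than (2).

Taken literally, the question has a quick negative answer. The hypotheses imply (2), by Proposition 5.1 below. If $X$ and $Y$ are both infinite dimensional, the converse fails for $\operatorname{dom}f=X\times\{0\}$ and $\operatorname{Gr}F=\{0\}\times Y$. But this example is linear, and each of its sets is solid along one factor. It leaves open whether some *partial* compactness of the data must always accompany (2). It also leaves open whether a gap between the two hypotheses can always be detected with linear constraints.

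Our purpose is to show that the answer to both questions is no. We construct an infinite dimensional reflexive space such that the following holds whenever $X\times Y$ is isomorphic to it, or to one of its infinite dimensional quotients.

- There are data satisfying (2) that have no partial normal compactness modulo any closed subspace of infinite codimension (Theorem 4.1).
- Condition (2) holds if and only if (3) holds together with (i), (ii), or one further alternative, which says that the two data have the same orientation (Theorem 4.2).
- The further alternative never occurs when $\operatorname{Gr}F$ is generalized polyhedral, whatever the convex objective (Corollary 4.1).

Here one of $X,Y$ is necessarily finite dimensional; for instance, $X$ may be any $\mathbb R^d$. A second version of the construction gives the first statement with both $X$ and $Y$ infinite dimensional.

The method is that of Gowers and Maurey [11], which builds on Maurey and Rosenthal [14] and Schlumprecht [17]. We use it in the language of norming sets, as in [4]. Our change is to admit only nonnegative functionals and to carry out the upper estimates on one side only. This produces the orientation.

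Section 2 translates the regularity conditions into statements about sequences in the dual space. The spaces are built in Section 3, and the results on parametric programs are proved in Section 4. Section 5 relates them to earlier work, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball of a real Banach space $Z$, $\delta_A$ for the indicator function of $A$, and $N(z;A)$ for the normal cone of convex analysis. The coderivative in (1) is
$$D^*F(z_0)(y^*)=\{x^*:(x^*,-y^*)\in N(z_0;\operatorname{Gr}F)\}.$$

A set $A\subset Z$ is *CEL* at $z_0\in A$ (see [7]) if there are a compact set $H$ and $r>0$ with
$$A\cap(z_0+r\mathbb B)+tr\mathbb B\subset A-tH\qquad\forall t\in[0,r].$$

Let $V$ be a closed subspace of $Z$. We call a closed convex set $A$ *partially normally compact modulo $V$* at $z_0$ if
$$\Big[\,A\ni z_k\to z_0,\quad w_k\in N(z_k;A),\quad w_k\overset{w^*}{\to}0,\quad\|w_k|_V\|\to0\,\Big]\ \Longrightarrow\ \|w_k\|\to0 .$$
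This is automatic when $V$ has finite codimension. If $Z=Z_1\times Z_2$ and $V=\{0\}\times Z_2$, it follows from partial sequential normal compactness with respect to $Z_1$, which in turn weakens the partial CEL property of [13]; see [15].

By a *gauge* we mean a sublinear function $\sigma$ with $0\le\sigma\le\|\cdot\|$. Gauges are $1$-Lipschitz, and the maximum of two gauges is a gauge. Given a gauge $\sigma$ on a dual space, we call a sequence $(w_k)$ *$\sigma$-null* if
$$\|w_k\|=1,\qquad w_k\overset{w^*}{\to}0,\qquad\sigma(w_k)\to0 .$$

A closed convex set $A$ and a point $z_0\in A$ define a gauge on $Z^*$,
$$\sigma_A(w)=\sup\{\langle w,z-z_0\rangle:z\in A,\ \|z-z_0\|\le1\},$$
which vanishes exactly on $N(z_0;A)$. By convexity, the gauge defined by another point $z_1\in A$ is at most $(1+\|z_1-z_0\|)\sigma_A(w)+|\langle w,z_1-z_0\rangle|$. Hence the $\sigma_A$-null sequences do not depend on $z_0$ and do not change when $A$ is translated.

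The next two propositions are essentially known; compare [6, 9] for the first and [16] for the second. We include proofs of the forms we need.

**Proposition 2.1.** *Let $A\subset Z$ be closed and convex, and let $z_0\in A$.*

(a) *$A$ is CEL at $z_0$ if and only if $\operatorname{int}(A+H)\ne\emptyset$ for some compact set $H$. In particular, the property does not depend on $z_0$.*

(b) *If $A$ is CEL, there is no $\sigma_A$-null sequence. The converse holds if $Z$ is separable.*

*Proof.* (a) Necessity is immediate. For sufficiency, translate $H$ so that $z_0+2r\mathbb B\subset A+H$ for some $r\in(0,1]$. Given $z\in A\cap(z_0+r\mathbb B)$ and $b\in r\mathbb B$, write $z+b=a+h$ with $a\in A$ and $h\in H$. Then
$$z+tb=(1-t)z+ta+th\in A-t(-H)\qquad\forall t\in[0,r].$$

(b) Suppose $z_0+\delta\mathbb B\subset A+H$ with $H$ compact. The points of $A$ used in this inclusion lie in a ball $z_0+R\mathbb B$ with $R\ge1$, so
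$$\delta\|w\|\le R\sigma_A(w)+\max_{h\in H}\langle w,h\rangle .$$
This excludes $\sigma_A$-null sequences.

Now let $(a_l)$ be dense in $Z$ and suppose that $A$ is not CEL. The closed convex set
$$[(A-z_0)\cap\mathbb B]+\operatorname{conv}\{\pm a_l:l\le k\}$$
does not contain $k^{-1}\mathbb B$. Separation gives a unit functional $w_k$ with $\sigma_A(w_k)+\max_{l\le k}|\langle w_k,a_l\rangle|\le1/k$. The sequence $(w_k)$ is $\sigma_A$-null. □

For the data of the introduction, we put from now on
$$D=\{z:f(z)\le f(z_0)+1\},\qquad G=\operatorname{Gr}F .$$

**Proposition 2.2.** (a) *Assumption* (i) *holds if and only if $D$ is CEL, and* (ii) *holds if and only if $G$ is CEL.*

(b) *Condition* (2) *holds if and only if* (3) *holds and no sequence is null for both $\sigma_D$ and $\sigma_G(-\,\cdot)$.*

*Proof.* We use the inclusion
$$\{f\le f(z_0)+\lambda\}\subset z_0+\lambda(D-z_0)\qquad(\lambda\ge1).\tag{4}$$

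(a) If $D+H$ has interior points, so does $\operatorname{epi}f+H\times\{0\}$. Conversely, suppose that $\operatorname{epi}f$ plus a compact set contains a ball. Projecting onto $Z$, we see that some sublevel set of $f$ plus a compact set contains a ball. By (4), the same is true of $D$. Proposition 2.1(a) gives the first equivalence, and it gives the second directly.

(b) Let $D_1=(D-z_0)\cap\mathbb B$ and $G_1=(G-z_0)\cap\mathbb B$. Under (2), the convex set $D_1-G_1$ is absorbing by (4). By Baire's theorem its closure contains a ball $\delta\mathbb B$, which means that
$$\sigma_D(w)+\sigma_G(-w)\ge\delta\|w\|\qquad\forall w\in Z^*.\tag{5}$$
Conversely, if $\delta\mathbb B\subset\operatorname{cl}(D_1-G_1)$, successive approximation writes each point of $\frac\delta2\mathbb B$ as $\sum_{k\ge1}2^{-k}(a_k-b_k)$ with $a_k\in D_1$ and $b_k\in G_1$. Such a point belongs to $D_1-G_1$. Thus (2) is equivalent to (5) for some $\delta>0$.

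By (4), condition (3) says that $\sigma_D(w)=\sigma_G(-w)=0$ only for $w=0$. So (5) implies (3) and excludes common null sequences. If (5) fails for every $\delta$, there are unit functionals with $\sigma_D(w_k)+\sigma_G(-w_k)\to0$. Both gauges are weak-star lower semicontinuous. Under (3), the only weak-star cluster point of $(w_k)$ is therefore $0$, and $(w_k)$ is a common null sequence. □

## 3 Oriented spaces

Vectors and functionals are at first elements of the space $c_{00}$ of finitely supported sequences, with unit vectors $e_n$ and $e_n^*$. We write $u<v$, and call $u,v$ *successive*, if the support of $u$ precedes that of $v$. The restriction of $g$ to $E\subset\mathbb N$ is denoted by $Eg$. Put
$$\mu_j=2^{2^j},\qquad s_j=2^{j+1},\qquad n_1=16,\qquad n_j=(2n_{j-1})^{s_j}.$$
Then $\mu_{j+1}=\mu_j^2=2^{s_j}\le n_j$, and $n_j$ is even.

A *string* is a tuple $\xi=(j;g_1,q_1,\dots,g_k,q_k)$, where $k\ge0$, $j\ge3$ is odd, $0=q_0<q_1<\dots<q_k$ are integers, and each $g_l$ has rational coordinates and support in $(q_{l-1},q_l]$. There are countably many strings. We can therefore fix an injection $\kappa$ of the strings into the even integers which increases strictly when a string is extended and satisfies
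$$\kappa(\xi)>j,\qquad\mu_{\kappa(\xi)}\ge n_j^2(1+q_k).\tag{6}$$

Let $\mathcal E$ be either the family of all intervals of $\mathbb N$, including $\emptyset$ and the infinite ones, or the family of all subsets of $\mathbb N$. Let $K$ and $K_j$ $(j\ge2)$ be the smallest sets with the following properties.

1. $K$ contains every $e_n^*$ and every $K_j$.
2. For even $j$, the set $K_j$ contains $\mu_j^{-1}(g_1+\dots+g_d)$ whenever $0\le d\le n_j$ and $g_1<\dots<g_d$ belong to $K$.
3. For odd $j$, the set $K_j$ contains $\mu_j^{-1}E(g_1+\dots+g_{n_j})$ whenever $E\in\mathcal E$ and the string $(j;g_1,q_1,\dots,g_{n_j},q_{n_j})$ is *special*. This means that $g_l\in K_{\kappa(j;g_1,q_1,\dots,g_{l-1},q_{l-1})}$ for all $l$.

By induction, $K$ and each $K_j$ are stable under restriction to members of $\mathcal E$. Every element of $K_j$ is $\mu_j^{-1}$ times a sum of at most $n_j$ successive elements of $K$, and its coordinates are rational numbers in $[0,1/\mu_j]$. Note that $K$ is not symmetric. Define
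$$p(w)=\sup_{g\in K}g(w),\qquad\|w\|=\max\{p(w),p(-w)\}.\tag{7}$$

Let $W$ be the completion of $c_{00}$ in this norm. We write $W_1$ when $\mathcal E$ consists of the intervals and $W_2$ in the other case. We have $\|w\|_{\ell_\infty}\le\|w\|\le\|w\|_{\ell_1}$ and $\|Ew\|\le\|w\|$ for $E\in\mathcal E$. So $(e_n)$ is a normalized bimonotone basis of $W$, and it is unconditional in $W_2$. The function $p$ extends to a gauge on $W$.

For a gauge $\sigma$ on a closed subspace $U\subset W$, define its *set of signs* by
$$S(\sigma)=\{\varepsilon\in\{-1,1\}:\ p(-\varepsilon w_k)\to0\text{ for some }\sigma\text{-null sequence }(w_k)\subset U\}.$$
Weak and weak-star convergence agree here, since $W$ is reflexive (Lemma 3.3).

**Theorem 3.1.** *Let $\sigma,\tau$ be gauges on a closed subspace $U$ of $W$.*

(a) *If there is a $\sigma$-null sequence, then $S(\sigma)\ne\emptyset$.*

(b) *If $W=W_1$, then $S(\max\{\sigma,\tau\})=S(\sigma)\cap S(\tau)$.*

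The proof needs five lemmas, which follow the scheme of [11, 17]. A *block cone* is the set of finite nonnegative combinations of a sequence $u_1<u_2<\cdots$ of unit vectors. For even $j$ and $w_1<\dots<w_d$ with $d\le n_j$, rule 2 gives $p(\sum w_k)\ge\mu_j^{-1}\sum p(w_k)$. Applying this also to the vectors $-w_k$, we get
$$\Big\|\sum w_k\Big\|\ge\frac1{2\mu_j}\sum\|w_k\|.\tag{8}$$
Call $w$ *$(c,r)$-flat* if $\|w\|\le c$ and $|g(w)|\le c/\mu_i$ whenever $g\in K_i$ and $i<r$.

**Lemma 3.1.** *For every $r$, every block cone contains a $(4,r)$-flat unit vector supported beyond $r$.*

*Proof.* Put $b=n_r$, take an even $j>r$, and put $s=s_j$, so that $b^s\le n_j$. Take $b^s$ successive unit vectors of the cone, supported beyond $r$. Add them in consecutive groups of $b$, add the resulting sums in consecutive groups of $b$, and continue for $s$ steps.

Suppose every sum $w=w_1+\dots+w_b$ so formed satisfied $\|w\|\le\frac b2\max_t\|w_t\|$. Then the total sum would have norm at most $(b/2)^s=b^s/\mu_j^2$, contrary to (8). After normalization, one of these sums therefore has $\|w\|=1$ and $\|w_t\|\le2/b$ for all $t$.

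Let $g=\mu_i^{-1}(g_1+\dots+g_d)\in K_i$ with $i<r$. At most $b+d\le2b$ of the numbers $g_l(w_t)$ are nonzero. Hence $|g(w)|\le4/\mu_i$. □

Let $j\ge2$ and $n=n_j$. Nonzero vectors $w_1<\dots<w_n$ form a *$(c,j)$-rapid sequence* if there are integers $j\le r_1<\dots<r_n$ such that each $w_k$ is $(c,r_k)$-flat and
$$\|w_k\|_{\ell_1}\le c\,\mu_{r_{k+1}}/n\qquad(k<n).$$
Changing the signs of some terms preserves this property. For a nonempty interval $I\subset\{1,\dots,n\}$, put $w_I=\sum_{k\in I}w_k$. In part (b) below, both the hypothesis and the conclusion are one-sided.

**Lemma 3.2.** *Let $(w_k)$ be a $(c,j)$-rapid sequence with sum $w$.*

(a) *For all $i$, all $g\in K_i$ and all $I$, one has $|g(w_I)|\le2c+c|I|/\mu_i$.*

(b) *Let $\nu\in\{\mu_j,\mu_j^2\}$, and suppose that $g(w_I)\le2c(1+|I|/\nu)$ for all $g\in K_j$ and all $I$. Then*
$$p(w)\le\frac{4cn}{\nu},\qquad g(w)\le\frac{8cn}{\nu\mu_i}\quad(g\in K_i,\ i<j).$$
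*For $\nu=\mu_j$ the hypothesis always holds, by* (a).

*Proof.* (a) If $k<n$ and $r_{k+1}\le i$, then $|g(w_k)|\le\|w_k\|_{\ell_1}/\mu_i\le c/n$. If $r_k>i$, then $|g(w_k)|\le c/\mu_i$. At most one index remains, and it contributes at most $c$.

(b) Define $\theta\in(0,1)$ by $(2n_{j-1})^{1-\theta}=2$, so that $n^\theta=n/\mu_j^2$. Put $\varphi(t)=2c(t^\theta+t/\nu)$. Let $\Lambda$ be the least number $\ge1$ such that $p(w_I)\le\Lambda\varphi(|I|)$ for all $I$.

If $g$ is a coordinate functional, or $g\in K_i$ with $i\ge j$, then $g(w_I)\le\varphi(|I|)$. For $i=j$ this follows from the hypothesis. For $i>j$ it follows from (a), because $\mu_i\ge\nu$.

Now let $g=\mu_i^{-1}(g_1+\dots+g_d)\in K_i$ be nonzero, with $i<j$. Partition $\mathbb N$ into intervals $E_1,\dots,E_d$ with $\operatorname{supp}g_l\subset E_l$. The sets $I_l=\{k\in I:\operatorname{supp}w_k\subset E_l\}$ are intervals, and the nonempty ones satisfy
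$$g(w_{I_l})=\mu_i^{-1}g_l(w_{I_l})\le\Lambda\varphi(|I_l|)/\mu_i .$$
At most $d-1$ indices $k\in I$ remain. For these, flatness gives $g(w_k)\le c/\mu_i\le\Lambda\varphi(1)/\mu_i$.

We have split $I$ into at most $2n_{j-1}$ pieces. By concavity, their sizes $t_l$ satisfy $\sum t_l^\theta\le(2n_{j-1})^{1-\theta}|I|^\theta=2|I|^\theta$. Consequently
$$g(w_I)\le\frac{2\Lambda}{\mu_i}\varphi(|I|).\tag{9}$$
It follows that $\Lambda\le\max\{1,\Lambda/2\}$, so $\Lambda=1$. Both conclusions now follow from (9) and $\varphi(n)\le4cn/\nu$. □

**Lemma 3.3.** *The space $W$ is reflexive.*

*Proof.* By James's theorem [12], a space with a boundedly complete shrinking basis is reflexive.

A divergent series $\sum a_ne_n$ can be cut, by bimonotonicity, into consecutive finite blocks whose norms are bounded away from $0$. Its partial sums are then unbounded by (8), since $n_j/\mu_j\to\infty$. So the basis is boundedly complete.

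Suppose it is not shrinking. Then some unit functional $z$ is at least $\delta>0$ on a sequence of successive unit vectors, and so $z\ge\delta\|\cdot\|$ on their block cone. For every $j$, Lemma 3.1 lets us choose inductively a $(4,j)$-rapid sequence of unit vectors in that cone. Lemma 3.2, applied to this sequence and to its negative, gives $\delta n_j\le16n_j/\mu_j$. This is false for large $j$. □

Call a block cone *rich* if, for every $r$, it contains a $(4,r)$-flat vector $w$ supported beyond $r$ with $p(w)=\|w\|=1$. By Lemma 3.1 and (7), for each block cone $P$ at least one of $P$ and $-P$ is rich.

**Lemma 3.4.** *Let $P$ be rich, $j$ even and $q\ge0$. There are $w\in P$ and $g\in K_j$, both supported beyond $q$, such that*
$$g(w)=1,\qquad\|w\|\le64,\qquad|h(w)|\le\frac{64}{\min\{\mu_i,\mu_j\}}\quad(h\in K_i,\ i\ne j).$$
*If $W=W_2$, we may also require $(Eg)(w)\ge0$ for all $E\subset\mathbb N$.*

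*Proof.* Put $n=n_j$. Choose in $P$ a $(4,j)$-rapid sequence $(w_k)$, supported beyond $q$, with $p(w_k)=1$. Take $g_k\in K$ with $g_k(w_k)\ge1/2$, and restrict it to the smallest interval containing $\operatorname{supp}w_k$. If $W=W_2$, restrict it further to the coordinates where $w_k$ is positive.

Put $g=\mu_j^{-1}\sum g_k$ and $w=\lambda\sum w_k$, where $\lambda>0$ is chosen so that $g(w)=1$. Then $\lambda\le2\mu_j/n$. Lemma 3.2(b), with $\nu=\mu_j$ and both signs, gives $\|w\|\le32$ and $|h(w)|\le64/\mu_i$ for $i<j$. For $i>j$, Lemma 3.2(a) gives
$$|h(w)|\le16\mu_j/n+8\mu_j/\mu_i\le24/\mu_j .\qquad\square$$

**Lemma 3.5.** *Let $P,Q$ be rich block cones and let $\eta>0$.*

(a) *There is a unit vector $w\in P$ with $p(-w)<\eta$.*

(b) *If $W=W_1$, there are $u\in P$ and $v\in Q$ with $\|u\|=1$ and $\|u-v\|<\eta$.*

*Proof.* For (a), take $Q=P$. Fix an odd $j\ge3$ with $512/\mu_j<\eta$ and put $n=n_j$. For $k=1,\dots,n$ in turn, put
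$$r_k=\kappa(j;g_1,q_1,\dots,g_{k-1},q_{k-1}).$$
Use Lemma 3.4 to choose $w_k$ and $g_k\in K_{r_k}$ beyond $q_{k-1}$, with $w_k\in P$ for odd $k$ and $w_k\in Q$ for even $k$. Then choose $q_k$ beyond both supports.

The resulting string is special. Since $\|w_k\|_{\ell_1}\le64q_k$, condition (6) shows that $(w_k)$ is $(64,j)$-rapid. Let $u$ and $v$ be the sums of its odd and even terms. The functional $\mu_j^{-1}\sum g_k\in K_j$ gives
$$\|u\|\ge\frac n{2\mu_j},\qquad\|u+v\|\ge\frac n{\mu_j}.\tag{10}$$

Consider signs $\varepsilon_k$ that are all equal to $-1$ or, if $W=W_1$, alternate in either of the two possible ways. We claim that
$$p\Big(\sum\varepsilon_kw_k\Big)\le256\,n/\mu_j^2 .\tag{11}$$

Let $h=\mu_j^{-1}E\sum h_l\in K_j$ come from a special string $(j;h_1,q_1',\dots,h_n,q_n')$. Thus $h_l\in K_{r'_l}$, where $r_l'$ is the value of $\kappa$ on the part of this string preceding $h_l$. Let $t$ be the first index with $(h_t,q_t')\ne(g_t,q_t)$, and put $t=n+1$ if there is none. For every interval $I$,
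$$\mu_jh\Big(\sum_{k\in I}\varepsilon_kw_k\Big)=\sum_{k\in I,\ k<t}\varepsilon_k(Eg_k)(w_k)+\sum_{l\ge t}\sum_{k\in I}\varepsilon_k(Eh_l)(w_k).\tag{12}$$

In the double sum, injectivity of $\kappa$ gives $r_l'\ne r_k$ unless $l=k=t$. By Lemma 3.4 and (6), every term has modulus at most $64/n^2$, except possibly one of modulus at most $64$. So the double sum is at most $128$.

Now consider the first sum. If $W=W_2$, it is nonpositive by the last assertion of Lemma 3.4. If $W=W_1$, then $E$ is an interval. Hence $(Eg_k)(w_k)$ equals $1$ on an interval of indices and $0$ elsewhere, with at most two exceptions, each of modulus at most $64$. For the sign patterns considered, the first sum is thus at most $129$.

By (12), $h(\sum_{k\in I}\varepsilon_kw_k)\le257/\mu_j\le128$. Lemma 3.2(b), applied to $(\varepsilon_kw_k)$ with $c=64$ and $\nu=\mu_j^2$, proves (11).

From (10) and (11) we obtain $p(-u-v)\le(256/\mu_j)\|u+v\|$. If $W=W_1$, the two alternating patterns also give $\|u-v\|\le(512/\mu_j)\|u\|$. Normalizing proves both assertions. □

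*Proof of Theorem 3.1.* The formula $\tilde\sigma(w)=\inf_{u\in U}\{\sigma(u)+\|w-u\|\}$ extends $\sigma$ to a gauge on $W$ that dominates the distance to $U$. Every $\tilde\sigma$-null sequence therefore differs from a $\sigma$-null sequence by vectors tending to $0$ in norm. Since gauges are Lipschitz, we may extend $\sigma$ and $\tau$ in this way and assume $U=W$.

We begin with a selection. Given a $\sigma$-null sequence, a gliding hump argument gives successive unit vectors $u_1<u_2<\cdots$ with $\sigma(u_l)\le2^{-l}$. Let $P_k$ be the block cone generated by $(u_l)_{l>k}$. By bimonotonicity, the coefficients of any $w\in P_k$ are at most $\|w\|$. Hence
$$\sigma(w)\le2^{-k}\|w\|\qquad\forall w\in P_k .\tag{13}$$
As the basis is shrinking, any sequence of unit vectors $w_k\in P_k$ is $\sigma$-null.

(a) Choose $\varepsilon\in\{-1,1\}$ such that $\varepsilon P_0$ is rich. Then every $\varepsilon P_k$ is rich. Lemma 3.5(a) gives unit vectors $w_k\in P_k$ with $p(-\varepsilon w_k)\to0$. Thus $\varepsilon\in S(\sigma)$.

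(b) The inclusion $\subset$ is clear. Let $\varepsilon\in S(\sigma)\cap S(\tau)$. Replacing $\sigma,\tau$ by $\sigma(-\,\cdot),\tau(-\,\cdot)$ if necessary, we may assume $\varepsilon=1$. Apply the selection to the gauges $\max\{\sigma,p(-\,\cdot)\}$ and $\max\{\tau,p(-\,\cdot)\}$, obtaining cones $P_k$ and $Q_k$.

For $k\ge1$, every unit vector $w$ in these cones has $p(-w)\le1/2$, and hence $p(w)=1$. By Lemma 3.1, both cones are rich. Lemma 3.5(b) gives unit vectors $w_k\in P_k$ and vectors $v_k\in Q_k$ with $\|w_k-v_k\|\to0$. By (13), $\sigma(w_k)$, $p(-w_k)$ and $\tau(v_k)$ tend to $0$, and therefore so does $\tau(w_k)$. Thus $1\in S(\max\{\sigma,\tau\})$. □

## 4 Main results

Suppose that $Z=X\times Y$ is isomorphic to an infinite dimensional quotient of $W^*$, possibly to $W^*$ itself. None of the regularity conditions changes under an equivalent renorming. We may therefore fix an isometric identification of $Z^*$ with a closed subspace $U$ of $W$. The space $Z$ is separable and reflexive.

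Our first result shows that no partial version of (i) and (ii) can cover (2) in all reflexive spaces.

**Theorem 4.1.** *Let $Z=X\times Y$ be isomorphic to an infinite dimensional quotient of $W_1^*$ or $W_2^*$. There is a bounded closed convex set $\Omega\subset Z$ with the following properties.*

(a) *$0\in\operatorname{int}(\Omega-\Omega)$. Thus* (2) *holds for $f=\delta_\Omega$ and $\operatorname{Gr}F=\Omega$.*

(b) *For every closed subspace $V\subset Z$ of infinite codimension, the image of $\Omega$ in $Z/V$ is not CEL, and $\Omega$ is not partially normally compact modulo $V$ at any of its points.*

*For $Z=W_2^*$, both $X$ and $Y$ can be taken infinite dimensional.*

*Proof.* Put
$$\Omega=\{z\in Z:\langle w,z\rangle\le p(w)\ \ \forall w\in U\}.$$
This is a closed convex subset of $\mathbb B$ containing $0$. By the Hahn–Banach theorem and reflexivity, its support function is $p|_U$. The weakly compact set $\Omega-\Omega$ has support function $p(w)+p(-w)\ge\|w\|$, so it contains $\mathbb B$. This proves (a).

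The space $V^\perp$ is infinite dimensional and reflexive, so it contains a weakly null sequence of unit vectors. Apply Theorem 3.1(a) to the zero gauge on $V^\perp$. After a change of sign if necessary, we obtain weakly null unit vectors $w_k\in V^\perp$ with $p(w_k)\to0$. The image of $\Omega$ in $Z/V$ is closed and has support function $p|_{V^\perp}$. By Proposition 2.1(b), it is not CEL.

Fix $z\in\Omega$. Then $w_k$ is an $\eta_k$-subgradient of $\delta_\Omega$ at $z$, where $\eta_k=p(w_k)-\langle w_k,z\rangle\to0$. The Brøndsted–Rockafellar theorem [8] gives $z_k\in\Omega$ and $w_k'\in N(z_k;\Omega)$ with $\|z_k-z\|\le\sqrt{\eta_k}$ and $\|w_k'-w_k\|\le\sqrt{\eta_k}$. So $w_k'\to0$ weakly and $\|w_k'|_V\|\to0$, while $\|w_k'\|\to1$. This proves (b).

Finally, the basis of $W_2$ is unconditional, so $W_2^*$ splits according to even and odd coordinates. □

For a nonempty closed convex set $A\subset Z$, put $S(A)=S(\sigma_A)$. By Section 2, this set does not depend on the base point and is invariant under translation. Also $S(-A)=-S(A)$. With these signs we can describe everything that (2) adds to the hypotheses of [1].

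**Theorem 4.2.** *Let $Z=X\times Y$ be isomorphic to an infinite dimensional quotient of $W_1^*$. A nonempty closed convex set $A\subset Z$ is CEL if and only if $S(A)=\emptyset$. For data $f,F,z_0$ as in the introduction, condition* (2) *holds if and only if* (3) *holds together with* (i), (ii), *or*

(iii) *$S(D)=S(G)=\{1\}$ or $S(D)=S(G)=\{-1\}$.*

*In particular,* (3) *and* (iii) *imply* (1). *Alternative* (iii) *excludes* (i) *and* (ii), *and there are data satisfying* (3) *and* (iii).

*Proof.* The first assertion combines Proposition 2.1(b) with Theorem 3.1(a).

By Proposition 2.2(b), condition (2) means that (3) holds and the gauge $\rho=\max\{\sigma_D,\sigma_G(-\,\cdot)\}$ has no null sequence. By Theorem 3.1, the latter requirement is equivalent to
$$\emptyset=S(\rho)=S(D)\cap[-S(G)].$$
For subsets of $\{-1,1\}$, this happens exactly when $S(D)=\emptyset$, or $S(G)=\emptyset$, or (iii) holds. By Proposition 2.2(a), the first two cases are (i) and (ii). Formula (1) follows from (2) by [2, Theorem 3.3].

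The data of Theorem 4.1 satisfy (2) but neither (i) nor (ii). Hence they satisfy (3) and (iii). □

Recall that a *generalized polyhedral* set is the intersection of a closed affine subspace with finitely many closed half-spaces. If nonempty, it has nonempty interior relative to its closed affine hull; see [5, Section 2.5].

**Corollary 4.1.** *Let $Z$ be as in Theorem 4.2. Suppose that $\operatorname{Gr}F$ is centrally symmetric or has nonempty interior relative to its closed affine hull. Then, for every proper lower semicontinuous convex $f$, condition* (2) *holds if and only if* (3) *holds together with* (i) *or* (ii). *This applies in particular when $\operatorname{Gr}F$ is generalized polyhedral.*

*Proof.* It suffices to show that $S(G)$ is not a singleton. If $G$ is centrally symmetric, then $-G$ is a translate of $G$, so $S(G)=-S(G)$.

In the other case, let $z_0+V$ be the closed affine hull of $G$. If $V$ has finite codimension, then $G$ plus the unit ball of a complement of $V$ has interior points, so $S(G)=\emptyset$. If $V$ has infinite codimension, then $\sigma_G$ vanishes on the infinite dimensional space $V^\perp$. Theorem 3.1(a), applied on $V^\perp$, gives one sign, and negating the sequence gives the other. □

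The orientation also has a consequence that can be stated without $p$.

**Corollary 4.2.** *Let $Z$ be as in Theorem 4.2, and let $A,B\subset Z$ be nonempty closed convex sets that are not CEL. Then at least one of $A-B$ and $A+B$ has empty interior.*

*Proof.* Suppose that $A-B$ has interior points. Translate $B$ so that $0$ is one of them. Theorem 4.2, applied to $f=\delta_A$ and $G=B$, shows that $S(A)=S(B)$ is a singleton. If $A+B$ had interior points too, the same argument would give $S(A)=-S(B)$, which is impossible. □

The agreement of the signs in (iii) is needed for formula (1) itself, as the next example shows.

**Example 4.1.** Let $Z=W_1^*$, with coordinates $z(n)=\langle e_n,z\rangle$. Take $X=\mathbb Re_1^*$, $Y=\{z:z(1)=0\}$ and $z_0=0$. Put $f=\delta_A$, where
$$A=\{z:\ z(n)\ge2^{-n}(z(1)-1/n)\ \ \forall n\ge2\},$$
and consider the two constraint graphs $G_\pm=\{z:\pm z(n)\ge0\ \ \forall n\ge2\}$.

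The set $A$ contains the line spanned by $e_1^*+\sum_{n\ge2}2^{-n}e_n^*$. It also contains small positive multiples of $\pm e_n^*$ for each $n\ge2$. Hence $N(0;A)=\{0\}$, and (3) holds for both graphs.

Let $B$ be $A$ or $G_+$. The sequence $(-e_n)$ is $\sigma_B$-null and $p(-e_n)=0$, so $-1\in S(B)$. The points of $\Omega$ have nonnegative coordinates, and deleting the first coordinate sends them into $B\cap\mathbb B$. Thus $p(w)\le\sigma_B(w)+|e_1^*(w)|$, which by (7) excludes the sign $1$. Consequently
$$S(A)=S(G_+)=\{-1\},\qquad S(G_-)=\{1\}.$$

For $\operatorname{Gr}F=G_+$, formula (1) holds by Theorem 4.2. For $\operatorname{Gr}F=G_-$, we have $m=\delta_{(-\infty,0]}$. Then $\partial m(0)=[0,+\infty)$, whereas the right-hand side of (1) is $\{0\}$.

## 5 Comparisons with some known results

We first record the implication that is valid in all spaces.

**Proposition 5.1.** *In arbitrary Banach spaces,* (3) *together with* (i) *or* (ii) *implies* (2). *If $X$ and $Y$ are finite dimensional,* (2) *and* (3) *are equivalent.*

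*Proof.* Under (i) or (ii), one of $\sigma_D,\sigma_G$ has no null sequence, by Propositions 2.1(b) and 2.2(a). In finite dimensions no gauge has one. Apply Proposition 2.2(b). □

**Remark 5.1.** Example 5.1 of [1] is intended to separate (3) from (2) in $\mathbb R^2$, with $\operatorname{dom}f=\mathbb R\times\{0\}$ and constraint set $C=\{(t,t):t\ge0\}$. However, $(0,1)\in N(0;\operatorname{dom}f)\cap[-N(0;C)]$, so the normal qualification condition fails there as well.

The established refinements of the CEL assumption replace it by sequential or partial normal compactness [9, 13, 15]. When such properties are distributed over the factors of a finite product decomposition of an infinite dimensional space, one of the two sets must be partially normally compact modulo a subspace of infinite codimension. Theorem 4.1 excludes this for all decompositions at once, and for uncomplemented subspaces too.

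The closest earlier constructions are the hereditarily indecomposable space of Gowers and Maurey [11] and, for $W_2$, Gowers's space with an unconditional basis [10]. A space is *hereditarily indecomposable* if the unit spheres of any two infinite dimensional closed subspaces are at distance zero. For a reflexive $Z$, this property of $Z^*$ says that two closed subspaces of infinite codimension never sum to $Z$. It thus gives the case of Corollary 4.1 in which both data are subspaces. Nonnegative coded functionals already appear in [14], where they produce a weakly null sequence with no unconditional subsequence. The space $W_1$ combines these two features, a combination we have not found in the literature.

**Proposition 5.2.** *The reflexive space $W_1$ is hereditarily indecomposable. Its norm is monotone on the cone $W_1^+$ of vectors with nonnegative coordinates: $0\le u\le v$ implies $\|u\|\le\|v\|$. Every infinite dimensional closed subspace contains unit vectors arbitrarily close to $W_1^+$.*

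*Proof.* Monotonicity holds because the elements of $K$ are nonnegative. By Theorem 3.1(a) and symmetry, the distance to an infinite dimensional closed subspace is a gauge with both signs. The distance to $W_1^+$ is a gauge with the sign $1$, as the sequence $(e_n)$ shows. By Theorem 3.1(b), any two of these gauges have a common null sequence. This gives the other two assertions. □

## 6 Conclusions

The CEL hypotheses of [1] always imply the interiority condition of [2]. In general reflexive spaces, weakening them to partial normal compactness does not recover that condition. On $W_1^*$ and its infinite dimensional quotients, they miss no program with generalized polyhedral constraints, and among general convex programs they miss exactly those whose data have the same single sign. These results concern the spaces constructed here; we make no corresponding claim for classical spaces.

## References

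1. An, D.T.V., Jourani, A.: Subdifferentials of the marginal functions in parametric convex optimization via intersection formulas. *J. Optim. Theory Appl.* 192, 82–96 (2022)
2. An, D.T.V., Yao, J.-C.: Further results on differential stability of convex optimization problems. *J. Optim. Theory Appl.* 170, 28–42 (2016)
3. An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. *Appl. Anal.* 94, 108–128 (2015)
4. Argyros, S.A., Todorcevic, S.: *Ramsey Methods in Analysis*. Birkhäuser, Basel (2005)
5. Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems*. Springer, New York (2000)
6. Borwein, J., Lucet, Y., Mordukhovich, B.: Compactly epi-Lipschitzian convex sets and functions in normed spaces. *J. Convex Anal.* 7, 375–393 (2000)
7. Borwein, J.M., Strojwas, H.M.: Tangential approximations. *Nonlinear Anal.* 9, 1347–1366 (1985)
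8. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 605–611 (1965)
9. Fabian, M., Mordukhovich, B.S.: Sequential normal compactness versus topological normal compactness in variational analysis. *Nonlinear Anal.* 54, 1057–1067 (2003)
10. Gowers, W.T.: A solution to Banach's hyperplane problem. *Bull. London Math. Soc.* 26, 523–530 (1994)
11. Gowers, W.T., Maurey, B.: The unconditional basic sequence problem. *J. Amer. Math. Soc.* 6, 851–874 (1993)
12. James, R.C.: Bases and reflexivity of Banach spaces. *Ann. of Math.* 52, 518–527 (1950)
13. Jourani, A., Thibault, L.: Verifiable conditions for openness and regularity of multivalued mappings in Banach spaces. *Trans. Amer. Math. Soc.* 347, 1255–1268 (1995)
14. Maurey, B., Rosenthal, H.P.: Normalized weakly null sequence with no unconditional subsequence. *Studia Math.* 61, 77–98 (1977)
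15. Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation I: Basic Theory*. Springer, Berlin (2006)
16. Robinson, S.M.: Regularity and stability for convex multivalued functions. *Math. Oper. Res.* 1, 130–143 (1976)
17. Schlumprecht, T.: An arbitrarily distortable Banach space. *Israel J. Math.* 76, 81–95 (1991)
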